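# Recovering Scale-Free and Perturbed Graphs from their dK-Series

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph sharing systems often replace a sensitive graph with its dK-series, the counts of its small degree-labelled subgraphs. Higher levels of the series are more faithful, and at some level they disclose the graph itself. We locate this level for the noise-free series in two settings.

Our main result concerns the configuration model with minimum degree at least three and power-law exponent τ ∈ (2,3). The level needed to recover all but an arbitrarily small fraction of the edges, up to isomorphism, is Θ(log log n). We determine the leading constant in two ranges. For τ ≤ 2.205 the level is asymptotically the typical distance between two nodes, and for τ ≥ 2.619 it is half that distance. For the remaining exponents our bounds are within a factor of two.

Our second result applies to every graph after random perturbation. For each fixed even K ≥ 4, flipping about n^{1+4/K} random node pairs makes the graph exactly recoverable from level K, in polynomial time and with high probability. The exponent 1+4/K is optimal.

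**General Terms:** Algorithms, Security, Theory

**Keywords:** Graph Models, Graph Privacy, Scale-Free Networks

## 1. INTRODUCTION

Deleting node identifiers does little to protect a social graph, because structure alone can re-identify users [14]. An alternative is to extract statistics from the graph and publish a synthetic graph that matches them. The dK-series [11] is a standard choice. Its first level is the degree distribution, its second is the joint degree distribution, and level K describes connected subgraphs on K nodes.

Sala, Zhao, Wilson, Zheng and Zhao [17] built a differentially private graph model on the second level. They attributed much of their error to that level's limited detail. They anticipated generators for higher levels, and suggested that levels above three might let one pass from a graph to its statistics and back. Such a level would be ideal for accuracy. It would also be a level at which the model, before noise is added, hides nothing beyond node identifiers.

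This leads to our question: *at which level does the dK-series give the graph back?*

**Scale-free graphs.** We first study the standard random model of a sparse network with heavy-tailed degrees. Put T = ln ln n / |ln(τ−2)|. The typical distance in such models is about 2T [8]. We prove the following thresholds for recovering nearly all edges, each up to a factor 1+o(1).

| Exponent | Threshold level |
|---|---|
| 2 < τ ≤ 2.205… | 2T |
| 2.205… < τ < 2.618… | between T and 2T |
| 2.618… ≤ τ < 3 | T |

A subgraph needs about T nodes to join a typical node to a hub of polynomial degree. When τ is large, the degrees along such a path essentially identify its starting point. When τ is near two, reaching a hub is not enough. The nodes along the way are too few to pass on the information about the edges below them. We turn this bottleneck into a lower bound against all algorithms.

**Perturbed graphs.** Deciding whether a series has a realization is NP-hard from level three onward [5]. We show that a random perturbation makes realization easy at every even level K ≥ 4, whatever the original graph. The realization is then unique. As a special case, almost every graph is determined by level four and not by level three.

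## 2. GRAPHS AND THE dK-SERIES

In this section we review earlier work, define the series, and state our results.

### 2.1 Background

**Graph Models.** Mahadevan et al. [11] introduced the dK-series and observed that level n captures the whole graph. They, and later Orsini et al. [15], studied its convergence experimentally. Level two can be realized in polynomial time [19]. We know of no earlier theorem locating the recovery threshold for scale-free or perturbed graphs.

**Reconstruction.** Almost every graph is determined by its unlabelled subgraphs on 3 log₂ n nodes [7]. In shotgun assembly [13, 6, 9], one is given the complete neighborhood of each node up to some radius. The dK-series provides only totals over the graph, and does not say which subgraphs share a node.

**Smoothed Analysis.** Degrees of neighbors distinguish the nodes of almost every graph [2]. Anastos, Kwan and Moore [1] showed that color refinement distinguishes the nodes of any graph after O(n log n) random flips. These algorithms receive the graph itself, whereas ours receives only its statistics.

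### 2.2 Definitions

Graphs have n nodes. They may have loops and parallel edges, except in Theorem 2 and Section 5. "Whp" means with probability 1−o(1).

DEFINITION 1. *Label each node of G with its degree in G. The dK-series of level K lists, for each connected labelled graph F on at most K nodes, the number of node sets of G that induce a copy of F.*

DEFINITION 2. *The distance dist(G,H) is the least number of edge insertions and deletions that make G and H isomorphic, ignoring isolated nodes.*

Let P be a rooted tree with degree labels. Write φ_P(v) for the number of label-preserving homomorphisms from P to G that send the root to v, counted with edge multiplicities. A *feature of size k* is a linear combination of such functions for trees with at most k edges.

Multiplying features adds their sizes, since it glues trees at the root. Summing a feature over the neighbors of v adds one to its size.

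LEMMA 1. *If f is a feature of size at most K−1, then the series of level K determines Σ_v f(v).*

PROOF. The image of a tree P with at most K nodes induces a connected graph on at most K nodes. So Σ_v φ_P(v) is the sum over F of the count of F times the number of homomorphisms from P onto the nodes of F. □

The *signature* sig(v) is the vector whose kth coordinate counts the edges from v to nodes of degree k.

### 2.3 Models and Results

**The Scale-Free Model.** Fix τ ∈ (2,3), and put

$$\theta=\tau-2,\qquad b=1/\theta .$$

Take a degree sequence with sum 2m, minimum degree at least 3, and n_k nodes of degree k. We assume that there are constants c₁, c₂, η > 0 with

$$\sum_{j\ge k} j\,n_j\le c_2\,n k^{-\theta}\quad\text{for all }k\ge1, \tag{1}$$

$$c_1 n k^{-\tau}\le n_k\le c_2 n k^{-\tau}\quad\text{for }3\le k\le n^{\eta}. \tag{2}$$

One example is d_i = ⌊3(n/i)^{1/(τ−1)}⌋, with d₁ adjusted for parity. We may assume η ≤ 1/100. Note that 3n/2 ≤ m = O(n), and that the maximum degree is O(n^{1/(1+θ)}).

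The *configuration model* gives each node as many half-edges as its degree, and pairs all half-edges uniformly at random. Define

$$\lambda_-=\max\{\sqrt b,\ \min(b,\tau-1)\},\qquad \lambda_+=\max\{\sqrt b,\ \min(b,\tau)\}.$$

THEOREM 1. *Let G be drawn from this model, and fix γ, δ ∈ (0,1).*

*(a) Suppose K ≥ (1+γ) ln ln n / ln λ₋. There is an algorithm that reads the series of level K and, for large n, outputs H with dist(G,H) ≤ δn with probability at least 1−δ. It runs in time polynomial in n and the length of the series.*

*(b) Suppose K ≤ (1−γ) ln ln n / ln λ₊. For every algorithm that reads the series of level K, whp its output H has dist(G,H) ≥ m − (1+δ)n.*

Both λ₋ and λ₊ lie in [√b, b]. Both equal √b when τ²(τ−2) ≤ 1, that is, when τ ≤ 2.205…. Both equal b when τ ≥ (3+√5)/2. This gives the table in Section 1.

The theorem also describes the ideal generator, which draws G′ from the model conditioned on having the same series as G.

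COROLLARY 1. *In case (a), dist(G,G′) ≤ 2δn with probability at least 1−2δ for large n. In case (b), whp dist(G,G′) ≥ m − (1+δ)n.*

PROOF. The graphs G and G′ have the same law and the same series. In case (a), each is therefore within δn of the same output H with probability at least 1−δ. In case (b), the generator is itself an algorithm that reads the series. □

**The Perturbed Model.** Let G₀ be any simple graph. Obtain G by flipping each node pair independently with probability p ≤ 1/2. The algorithm is not given G₀.

THEOREM 2. *For each fixed K ≥ 3 there are constants C, c > 0 with the following properties.*

*(a) Suppose K is even and pn ≥ C n^{4/K}(ln n)^{−1+2/K}. For every G₀, whp G is the only simple graph, up to isomorphism, with its series of level K. Moreover, whp a deterministic polynomial-time algorithm constructs it from the series.*

*(b) Suppose pn ≤ c n^{4/K}(ln n)^{−1−2/K}. There is a distribution of G₀ under which, for every algorithm that reads the series of level K, whp its output H has dist(G,H) = Ω(n²).*

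At p = 1/2 the graph G is uniformly random, which gives the statement about levels three and four in Section 1.

## 3. RECOVERY VIA HUBS

In this section we prove Theorem 1(a). First, we show that small stars identify nodes of high degree. Next, we extend these stars down to nodes of bounded degree, which uses nearly all K nodes. Finally, we use the few remaining nodes to read off fingerprints that let us assemble the graph.

We reveal the pairing one half-edge at a time. Suppose at most √n pairs have been revealed. By (1) and (2), the partner of the next half-edge belongs to:

- a node of a given degree k ∈ [3, n^η] with probability Θ(k^{−1−θ});
- a node with degree in (y, 2y], for 2 ≤ y ≤ n^η/2, with probability Θ(y^{−θ});
- a node of degree above D with probability O(D^{−θ});
- a given node u with probability O(deg(u)/n).

### 3.1 Identifying Hubs

LEMMA 2. *Whp the following holds for every node h whose degree k lies in [(ln n)^{3/(1−θ)}, n^η/2]. There are r = ⌈10 ln n/(θ ln k)⌉ values such that h is the only node of degree k with neighbors of all these degrees. In particular, no other node has the signature of h.*

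PROOF. Pair half-edges of h until r distinct degrees in (k, 2k] have appeared. At least k/2 pairings are available. Since r = o(k), each yields a new value with probability Ω(k^{−θ}). As k^{1−θ} ≥ ln³ n, the Chernoff bound gives failure probability at most n^{−3}.

Now take another node u of degree k. Its revealed edges, if any, lead to h. It has neighbors of all r degrees with probability at most

$$\big(k\cdot O(k^{-1-\theta})\big)^r\le k^{-\theta r/2}\le n^{-5}.$$

A union bound over h and u finishes the proof. □

### 3.2 Spines

Paths with doubly exponentially increasing degrees are the standard tool for bounding distances in this model [8]. We need paths that can also be retraced uniquely in both directions. There are two cases.

- If min(b, τ−1) ≥ √b, we use *bare* spines, and fix a > 1 slightly below min(b, τ−1).
- Otherwise we use *leafy* spines, and fix a > 1 slightly below b.

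We choose a so that 1/ln a in the bare case, or 2/ln a in the leafy case, is at most (1+γ/2)/ln λ₋.

Let y₀ be a large constant, and put y_{j+1} = y_j^a. Let I be the first index with y_I ≥ (ln n)^{3/(1−θ)}. Let J be the first index with y_J ≥ n^{η/(3a)}. Then

$$I=O(\ln\ln\ln n),\qquad J\le \frac{\ln\ln n}{\ln a}+O(1),\qquad y_J\le n^{\eta/3}.$$

DEFINITION 3. *A spine is a path w₀,…,w_J with deg w_j ∈ (y_j, 2y_j]. In the leafy case, each w_j with j < J also has a chosen neighbor l_j with degree in (2y_{j+1}, 4y_{j+1}]. For every j < J we require:*

- *(Up) Exactly one edge leads from w_j to a node of degree deg w_{j+1}.*
- *(Down) In the bare case, w_j is the only neighbor of w_{j+1} of degree deg w_j. In the leafy case, it is the only such neighbor that is adjacent to a node of degree deg l_j.*

Let P be the labelled tree consisting of a spine, its chosen leaves, and the star that Lemma 2 provides at w_J. Root it at w₀. The star has O(1) leaves. It forces every homomorphism of P to fix w_J, and (Down) then forces w_{J−1},…,w₀ in turn. Hence

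$$\varphi_P\ \text{has support }\{w_0\}\ \text{and size at most }\ (1+\gamma/2)\frac{\ln\ln n}{\ln\lambda_-}+O(1). \tag{3}$$

There are only n^{O(1)} labelled trees of this form, because ∏_{j≤J} O(y_j²) = n^{O(1)}. We call them *candidates*.

Let R and D ≥ 2y₀ be further constants. A walk is *low* if all its nodes have degree at most D. Let G* be the subgraph induced by the nodes of degree at most 2y_I. Call a node v *good* if both of the following hold.

1. Two paths leave v and are otherwise disjoint. Each is a low path of length between 1 and R, followed by a spine that starts at its last node.
2. The ball of radius 3(R+I) around v in G* induces a tree.

LEMMA 3. *For every δ′ > 0 one can choose y₀, R and D so that, for large n, the expected number of nodes that are not good is at most δ′n.*

PROOF. Take v uniformly at random. Exploring the ball in condition 2 reveals (2y_I)^{O(I)} = n^{o(1)} half-edges. So the ball contains a cycle with probability o(1).

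For condition 1 we use a separate exploration with at most n^η pairings. Whp it never meets a node of degree at most n^η twice, and we count that event as a failure.

Start from two half-edges of v. Extend each to a non-backtracking walk until it reaches a degree in (y₀, 2y₀]. Given y₀, we can choose R and then D so that, with probability at least 1−δ′/3, both walks are low and end within R steps.

To grow a spine from w_j, pair all its free half-edges. Let w_{j+1}, and l_j if needed, be the first nodes found in the required ranges. There are three ways to fail.

- No suitable node is found. This has probability exp(−Ω(y_j^{1−aθ})), and aθ < 1.
- (Up) fails. This has probability O(y_j y_{j+1}^{−1−θ}) = O(y_j^{−θ}).
- (Down) fails. The expected number of other neighbors of w_{j+1} with degree deg w_j is O(y_{j+1}y_j^{−1−θ}). In the bare case this is O(y_j^{a−(τ−1)}), and a < τ−1. In the leafy case, pair the half-edges of these neighbors. Each has a neighbor of degree deg l_j with probability O(y_j y_{j+1}^{−1−θ}). The failure probability is then O((y_jy_{j+1})^{−θ}).

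All three bounds are O(y_j^{−κ}) for a fixed κ > 0. Their sum over j and over both spines is below δ′/3 when y₀ is large. The exploration uses O(R + Jy_J²) ≤ n^η pairings, as claimed. □

### 3.3 Fingerprints and Assembly

To assemble G, we must recognize a node when different candidates lead to it. Gluing two candidates together would double the required level. We use small features instead, together with the classical observation behind Prony's method.

LEMMA 4. *Let ν be a nonnegative, finitely supported measure on the integers. Its moments of order at most 2s determine whether it has at most s atoms. If it does, they determine its support in polynomial time.*

PROOF. There are at most s atoms exactly when some nonzero polynomial q of degree at most s has ∫q² dν = 0. Such polynomials are the nonzero vectors in the kernel of the Hankel matrix of moments. The roots of one of least degree form the support. □

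Put s = D^{R+1}. A list of bounded nonnegative integer features can be encoded as a single feature, by using them as digits in a large base. We do this twice.

- The feature z₀(w) encodes the number of walks from w with each degree sequence (k₁,…,k_I) and each degree sequence (k₁,…,k_I,k). Here the starting node is omitted, k₁,…,k_I ≤ 2y_I, and k is arbitrary.
- The *fingerprint* z(v) encodes, for j ≤ R and i ≤ 2s, the sum of z₀(endpoint)^i over the low walks of length j from v.

Both features have size O(I).

LEMMA 5. *Assume the conclusion of Lemma 2. If v is good, then no other node has the fingerprint of v.*

PROOF. Suppose z(u) = z(v). Take one of the two paths from v. Let its low part have length j, and let its spine be w₀,…,w_J.

At most s low walks of length j leave v. By Lemma 4, some low walk of length j from u ends at a node w′ with z₀(w′) = z₀(w₀).

By (Up), exactly one walk from w₀ has degree sequence (deg w₁,…,deg w_I). The same is then true of w′. The counts of the one-step extensions of this walk give the signature of its endpoint. By Lemma 2, that endpoint is w_I. Thus u has a walk of length j+I to w_I in G*.

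Apply this to both paths. We obtain nodes h₁ and h₂, at distances ℓ₁ and ℓ₂ from v in different branches of the tree of condition 2. The node u has walks of lengths ℓ₁ and ℓ₂ to them, and these walks lie in the same tree. Since h₁ and h₂ are at distance ℓ₁+ℓ₂ in the tree, u = v. □

PROOF OF THEOREM 1(a). For each candidate P and each j ≤ R, define a measure ν as follows. Every low walk of length j+1, with first node w and last edge (u,u′), contributes mass φ_P(w) at the integer Bz(u)+z(u′). Here B exceeds all possible fingerprints.

Each moment of ν of order at most 2s is the total of a feature whose size exceeds that of φ_P by O(I). By (3) and Lemma 1, the series determines these moments.

Whenever ν has at most s atoms, the algorithm finds them using Lemma 4. It outputs the graph H whose edges are the distinct pairs {z(u), z(u′)} found in this way. All features used have polynomially many terms, polynomial bit length, and trees with O(ln ln n) nodes. So the running time is polynomial.

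Every edge of H is the image under z of an edge of G. Conversely, let u and u′ be adjacent good nodes. By (3), some candidate is supported on a single node w₀ that is joined to u by a low path of length j ≤ R. The corresponding measure has at most s atoms, so the edge {z(u), z(u′)} is found.

Good nodes have no loops, and no parallel edges between them. By Lemma 5, G and H therefore agree on the good nodes. Hence dist(G,H) is at most twice the total degree of the remaining nodes.

By (1) and Lemma 3, that total has expectation at most δ′nk + c₂nk^{−θ} for every k. Choose k and then δ′ to make this at most δ²n/4. Markov's inequality and Lemma 2 complete the proof. □

## 4. THE LIMITS OF LOW LEVELS

In this section we prove Theorem 1(b), by showing that the series can be described with o(n ln n) bits. First, we give each node a storage allowance. Next, we show that any part of a small subgraph that reaches a typical node fits within some allowance, unless the whole subgraph has small degrees. Lastly, we compute the series from the stored data.

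Throughout, K ≤ (1−γ) ln ln n / ln λ₊. We write

$$x(v)=\ln\deg v,\qquad s_0=(\ln\ln n)^3,\qquad \Lambda=\frac{\ln n}{\ln\ln n}.$$

### 4.1 Allowances

For 0 ≤ k ≤ K define

$$h_k(v)=\max\Big\{x(v_l)-(1-\theta)\sum_{i=1}^{l}x(v_i)\Big\},$$

where the maximum is over walks v = v₀, v₁,…,v_l with 0 ≤ l ≤ k. If u is adjacent to v, then prepending v to a walk from u gives

$$x(u)\le h_{k-1}(u)\le h_k(v)+(1-\theta)x(u). \tag{4}$$

The *allowance* of v is α(v) = θx(v) + h_K(v). Let U = {v : α(v) > s₀}.

LEMMA 6. *Whp Σ_v e^{α(v)} ≤ n·exp(O((ln ln n)²)). In particular, whp |U| = o(n).*

PROOF. The maximum defining h_K(v) is attained by a path, since erasing a closed subwalk cannot lower the value.

Take distinct nodes v₀,…,v_l with degrees d₀,…,d_l and 1 ≤ l ≤ K. They form a path with probability at most

$$n^{-l}\,d_0d_l\prod_{0<i<l}d_i^2 .$$

If this path attains the maximum, then e^{α(v₀)} = d₀^θ d_l^θ ∏_{0<i<l} d_i^{θ−1}. The product of these two quantities is n^{−l}∏_{i=0}^{l} d_i^{1+θ}. The same expression covers l = 0.

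Summing (1) over dyadic ranges gives Σ_v deg(v)^{1+θ} = O(n ln n). Therefore

$$\mathbb E\sum_v e^{\alpha(v)}\le n\sum_{l\le K}\big(O(\ln n)\big)^{l+1}.$$

Since K = O(ln ln n), Markov's inequality proves the first claim. The second follows from the choice of s₀. □

### 4.2 Bottlenecks

A *pattern* is a connected simple graph on at most K nodes. Each node is labelled with a degree and a number of loops, and each edge with a positive multiplicity. A *match* is a map into G, not necessarily injective, that preserves node labels and sends each edge to two distinct nodes joined with exactly that multiplicity.

The match counts of all patterns determine the series. To see this, classify the matches of P by the subgraph that their image induces. That subgraph is a copy of P, or has fewer nodes, or has equally many nodes and more adjacent pairs. The resulting linear system is triangular with nonzero diagonal.

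The *weight* w(Q) of a set of pattern nodes is the sum of the logarithms of their degree labels. A *pendant attached at c* is a component Q of P−c. It is *light* for a match f if

$$w(Q)\le\min\{\Lambda,\ \alpha(f(c))-s_0\}. \tag{5}$$

The next lemma is the heart of the lower bound.

LEMMA 7. *Let n be large, let w(P) > 2Λ, and let f be a match of P. Every node r of P with f(r) ∉ U lies in a light pendant.*

PROOF. Suppose r does not. Let L_j be the set of nodes at distance j from r in P, and put

$$S_j=s_0+w(L_0\cup\dots\cup L_j),\qquad H_j=\max_{c\in L_j}h_{K-j}(f(c)),$$

$$\Psi_j=\max\Big\{H_j,\ \frac{1-\theta}{2}S_j\Big\}.$$

Since f(r) ∉ U, we have H₀ ≤ s₀ and S₀ ≤ 2s₀. Thus Ψ₀ ≤ s₀. We prove by induction that, for each nonempty layer L_{j+1},

$$\Psi_{j+1}\le\lambda_+^{\,|L_{j+1}|}\,\Psi_j. \tag{6}$$

If (6) holds up to layer j, then for large n

$$S_j\le \frac{2s_0\lambda_+^K}{1-\theta}\le\frac{2s_0(\ln n)^{1-\gamma}}{1-\theta}\le\Lambda. \tag{7}$$

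Let q = |L_{j+1}|. For c ∈ L_{j+1}, write x = x(f(c)) and h = h_{K−j−1}(f(c)). By (4),

$$x\le h\le H_j+(1-\theta)x. \tag{8}$$

It follows that x ≤ bH_j and h ≤ bH_j. Since (1−θ)b = b−1, we obtain

$$\Psi_{j+1}\le\max\Big\{b,\ 1+\frac q2(b-1)\Big\}\Psi_j. \tag{9}$$

*Case q ≥ 2.* By Bernoulli's inequality, the factor in (9) is at most b^{q/2} ≤ λ₊^q.

*Case q = 1.* The factor in (9) is b. We show that τ is also a valid factor.

The set L₀∪…∪L_j is a pendant attached at the single node c of L_{j+1}. It contains r, so it is not light. By (7) its weight is at most Λ, so the other bound in (5) fails. This gives

$$\theta x+h\le\alpha(f(c))<S_j .$$

Combining this with (8),

$$h\le\theta\big(H_j+(1-\theta)x\big)+(1-\theta)(S_j-\theta x)=\theta H_j+(1-\theta)S_j\le\tau\Psi_j .$$

Also x ≤ h < S_j, so S_{j+1} ≤ 2S_j. Hence Ψ_{j+1} ≤ min(b,τ)Ψ_j ≤ λ₊Ψ_j.

This proves (6). At the last layer, (7) gives w(P) ≤ Λ, a contradiction. □

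### 4.3 Compressing the Series

LEMMA 8. *Whp the series of level K belongs to a fixed set of size exp(o(n ln n)).*

PROOF. There is a constant μ such that whp no node of degree at most e^{2Λ} has μ loops, or μ parallel edges to another node. Indeed, for a given pair of nodes the probability is at most (n^{−θ/(1+θ)+o(1)})^μ. We assume this event and the conclusion of Lemma 6. We may then ignore patterns that violate the multiplicity bound.

For y ≤ 2Λ, at most K e^y(1+y)^K sequences of at most K positive integers have product at most e^y. So there are at most exp(y + O((ln ln n)²)) patterns of weight at most y. The same bound holds for rooted patterns whose root is unlabelled and excluded from the weight.

**The summary.** We store three items.

1. The set U, the graph induced on U, and, for v ∈ U, the integer part of exp(min{Λ, α(v)−s₀}).
2. The match count of every pattern of weight at most 2Λ.
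3. For every v ∈ U and every rooted pattern of weight at most min{Λ, α(v)−s₀}, the number of matches that send the root to v.

By (1), any o(n) nodes carry o(n) half-edges. So item 1 takes o(n ln n) bits. Each stored count is at most n^K, and item 2 has n^{o(1)} counts. By Lemma 6, item 3 has at most n·exp(−s₀+O((ln ln n)²)) counts. Thus items 2 and 3 take o(n) bits.

**Recovering the other counts.** Fix P with w(P) > 2Λ. Consider distinct pendants Q and Q′ of weight at most Λ, attached at c and c′.

We cannot have both c′ ∈ Q and c ∈ Q′. Otherwise P−Q, which is connected, contains c and avoids c′, would lie in Q′. This would give w(P) ≤ 2Λ.

Two possibilities remain. If one pendant contains the other's attachment node, then it contains the other pendant. If neither does, then they are disjoint.

The *trunk* of a match is its restriction to the nodes outside all its light pendants. By the preceding paragraph, the maximal light pendants are disjoint and are attached at trunk nodes. By Lemma 7, the trunk maps into U.

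Call a map g from a nonempty set X of pattern nodes into U *admissible* if:

- g is a match of the subpattern induced on X; and
- the pendants attached in X that are light for g have union exactly P−X.

Every trunk is admissible, and item 1 decides admissibility.

Conversely, every match that extends an admissible g has trunk g. Indeed, any further light pendant is attached inside one of the pendants covering P−X, and so is contained in it.

The pendants covering P−X are disjoint, and each meets the rest of P only at its attachment node. The number of extensions of g is therefore a product of counts from item 3. Summing over admissible g gives the match count of P. Thus the summary determines the series. □

PROOF OF THEOREM 1(b). Fix the algorithm's random choices. By Lemma 8, whp its output lies in a fixed list of exp(o(n ln n)) graphs.

Suppose a graph H in this list has dist(G,H) < m − (1+δ)n. Then H has at most 2m edges, and G contains a copy of some f = ⌈(1+δ)n⌉ of them. There are e^{O(n)} choices of these edges, and at most n^n placements of their endpoints.

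Each placement occurs in G with probability at most

$$\frac{\prod_v \deg(v)!}{(2m-1)(2m-3)\cdots(2m-2f+1)}\le\frac{e^{O(n)}}{f!},$$

because (1) gives Σ_v deg(v) ln deg(v) = O(n). The union bound is exp(−δn ln n + o(n ln n)) = o(1). □

## 5. RECOVERY AFTER PERTURBATION

We now prove Theorem 2. We first give a rank condition under which the series can be inverted. We then show that perturbation enforces this condition, and that much less perturbation cannot suffice. In Sections 5.1 and 5.2, K = 2t+2 with t ≥ 1.

### 5.1 The Inversion Algorithm

Let V_k be the set of nodes of degree k. Let Φ_k be the matrix with one row for each v ∈ V_k, listing all monomials of degree at most t in sig(v). Call G *separated* if every Φ_k has linearly independent rows.

The next proof uses the simultaneous diagonalization method credited to Jennrich [10]. Applying it to tensor powers of perturbed vectors is an idea of Bhaskara et al. [3].

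LEMMA 9. *A separated graph can be constructed from its series of level K in polynomial time. Every simple graph with the same series is isomorphic to it.*

PROOF. Let Z_k be the diagonal matrix with entries Σ_l n^l sig(v)_l for v ∈ V_k. These entries encode the signatures in base n. Let A_{kl} be the adjacency matrix between V_k and V_l. By Lemma 1, the series determines

$$\Phi_k^{\top}\Phi_k,\qquad \Phi_k^{\top}Z_k\Phi_k,\qquad \Phi_k^{\top}A_{kl}\Phi_l .$$

Use the first matrix to select columns of Φ_k that form an invertible square matrix M_k. We can then compute

$$(M_k^{\top}M_k)^{-1}(M_k^{\top}Z_kM_k)=M_k^{-1}Z_kM_k .$$

Its eigenvalues are integers that encode the signatures in V_k. They give M_k up to the order of its rows, which we fix arbitrarily. Now M_k^⊤A_{kl}M_l gives A_{kl}. All steps are exact computations on inputs of polynomial size.

Any graph with the same series has the same class sizes and Gram matrices. It is therefore separated, and the algorithm returns the same output for it. □

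### 5.2 Perturbed Graphs Are Separated

The difficulty is that changing one edge changes two degrees, and hence many signatures. We avoid this by using the degree-preserving trades of the Curveball algorithm [20].

We need two known results.

- *Local limit estimate* (Platonov; see [16]). If X is a sum of independent Bernoulli variables with mean μ and variance σ², then for every integer j, with an absolute implied constant,

$$\Pr[X=j]=\frac{e^{-(j-\mu)^2/(2\sigma^2)}}{\sigma\sqrt{2\pi}}+O(\sigma^{-2}). \tag{10}$$

- *Sauer–Shelah lemma* [18]. A subset of {0,1}^L that shatters no k coordinates has at most $\sum_{i<k}\binom Li$ elements. For the connection between shattering and ranks of monomials, see [12].

PROOF OF THEOREM 2(a). Put d = pn, and fix a node v. We show that, with probability 1−o(1/n), its row lies outside the span of the other rows of its class. A union bound and Lemma 9 then give the result. Every exceptional event below has probability exp(−n^{Ω(1)}).

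**Class sizes.** Split the nodes into two halves. Given the edges inside one half, the degrees in that half are independent. By (10), each takes any given value with probability O(d^{−1/2}). The Chernoff bound shows that every class has size at most N = O(n/√d).

**Pairs.** Split the nodes other than v into nearly equal sets W and W′. Among any three nodes of W, some two have the same adjacency in G₀ to at least a third of W′. So we can pair all but four nodes of W in such a way that the members of each pair agree in G₀ on v and on at least a third of W′.

Call a pair *active* if exactly one of its members is adjacent to v in G. Pairs are active independently with probability 2p(1−p), so Ω(d) of them are active.

Reveal the edges at v and inside W. The degrees in W are now independent, each with variance σ² = Θ(d). Scan the active pairs (w,w′) in a fixed order. *Select* a pair if:

- deg w′ ≠ deg v; and
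- deg w differs from deg v, from deg w′, and from all degrees in previously selected pairs.

Stop after L = ⌊σ√(ln σ)/4⌋ selections.

By (10), each integer within σ√(ln σ) of the mean of deg w has probability Ω(σ^{−3/2}). At most 2L+2 values are forbidden. So each active pair is selected with conditional probability Ω(σ^{−1/2}). There are Ω(σ²) active pairs, so the scan reaches L = Θ(√(d ln n)) selections.

**Trades.** For a pair (w,w′), let S consist of the nodes u ∈ W′ such that:

- w and w′ agree on u in G₀;
- exactly one of w and w′ is adjacent to u in G; and
- deg u ≠ deg v.

Condition on all edges except those between W and W′. The edge sets at different nodes of W′ are then independent. By (10), a node satisfying the first condition lies in S and is adjacent to w with probability (1−O(d^{−1/2}))p(1−p). The same holds for w′. By the Chernoff bound, for every pair, between 1/3 and 2/3 of S∪{v} is adjacent to w.

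A *trade* on a selected pair redistributes S∪{v} between w and w′, keeping the number adjacent to each. It preserves all degrees, the active pairs, the selected pairs, and all the sets S. It also preserves the number of node pairs flipped from G₀, and hence the probability of the graph.

Trades thus partition the graphs with the above properties into orbits. Conditioned on an orbit, the L redistributions are independent and uniform.

Trades change no edge at any other node of degree deg v. So the other rows of the class of v are constant on the orbit. On the other hand,

$$\mathrm{sig}(v)=u_0+\sum_{j=1}^{L}\xi_j\,\big(e_{\deg w_j}-e_{\deg w'_j}\big),$$

where u₀ is fixed, the e_k are unit vectors, and the ξ_j are independent bits with means in [1/3, 2/3]. The selection rule makes the L difference vectors linearly independent. Hence each ξ_j is an affine function of sig(v).

**Rank.** Let 𝓑 ⊆ {0,1}^L be the set of ξ for which the row of v lies in the span of the other rows. The vector of degree-t multilinear monomials in ξ is a fixed linear image of that row. As ξ ranges over 𝓑, these vectors therefore span a space of dimension less than N.

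If 𝓑 shattered k = ⌈L/20⌉ coordinates, this dimension would be at least

$$\binom kt=\Omega\big((d\ln n)^{t/2}\big).$$

For C large, the hypothesis on d makes this at least N. So 𝓑 shatters no k coordinates, and the Sauer–Shelah lemma gives |𝓑| ≤ 2^{0.29L}. Consequently

$$\Pr[\xi\in\mathcal B]\le 2^{0.29L}(2/3)^L\le 2^{-L/4}=o(1/n).\qquad\square$$

### 5.3 Optimality

PROOF OF THEOREM 2(b). Let q = ⌊n/4⌋. Take a bipartite adjacency matrix made of q×q blocks, each an independent random 2×2 permutation matrix. Add at most three isolated nodes to obtain G₀.

Every value of G₀ has probability 2^{−q²}. Since the flips are independent of G₀, every value of G has probability at most 2^{−q²}.

All degrees in G₀ equal q or 0. So whp the degrees of G lie in a fixed set of O(√(pn ln n) + ln n) values. The series then has a description of length

$$O\Big(\big(\sqrt{pn\ln n}+\ln n\big)^K\ln n\Big)$$

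bits, which is at most n²/100 when c is small.

For a sufficiently small constant δ, at most 2^{n²/100} labelled graphs lie within distance δn² of any given output. So any algorithm achieves this distance with probability at most 2^{n²/50−q²} + o(1) = o(1). □

## 6. CONCLUSION

In the scale-free configuration model, the dK-series discloses nearly all of the graph at a level between half the typical distance and the typical distance. Each extreme is attained on an interval of exponents. For randomly perturbed graphs, every even level from four onward can be inverted efficiently, once the perturbation reaches a size that is optimal up to logarithmic factors.

These results confirm, in two models, the invertibility that Sala et al. [17] anticipated. They also show its cost. Above the threshold, a faithful generator essentially republishes the unlabelled input, so any further protection must come from added noise. Below the threshold we rule out reconstruction of the graph as a whole, which is weaker than a guarantee of differential privacy.

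The results are asymptotic, and do not predict the exact level for a particular measured graph. We have not determined the leading constant for 2.205… < τ < 2.618…, or the perturbation threshold at odd levels K ≥ 5.
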